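# A Short Proof of Global Convergence for a Kind of Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Fang and Cao introduced a two-parameter conjugate gradient method with the strong Wolfe line search. They proved that $\liminf_{k\to\infty}\|g_k\|=0$ when the level set is bounded, the gradient is Lipschitz continuous near it, and the curvature parameter satisfies $\sigma<1/2$. We give a short, self-contained proof of this theorem. It uses each of the two terms in the denominator of the conjugate parameter once, and it needs neither an expansion of $\|d_k\|^2$ nor the Zoutendijk condition. The proof is valid for all Wolfe parameters $0<\delta<\sigma<1$ and every continuously differentiable function that is bounded below. If the gradient is also Lipschitz continuous on the level set, the same inequalities show that $\|g_k\|\le\varepsilon$ is reached within $O(\varepsilon^{-2})$ iterations.

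**Keywords:** *unconstrained optimization, conjugate gradient method, strong Wolfe line search, global convergence, iteration bound.*

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$, and consider the problem

$$\min_{x\in R^n} f(x). \tag{1}$$

Writing $g_k=g(x_k)$, a conjugate gradient method for (1) takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{2}$$

along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{3}$$

The classical Fletcher-Reeves parameter is $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. Li, Fang and Cao [1] proposed the smaller parameter (4) below. Their main result [1, Theorem 2] states that $\liminf_{k\to\infty}\|g_k\|=0$ under the strong Wolfe line search with $\sigma<1/2$, provided that the initial level set is bounded and $g$ is Lipschitz continuous near it.

Their argument follows Al-Baali [2], whose analysis was extended to parameters bounded by $\beta_k^{FR}$ by Touati-Ahmed and Storey [3] and by Gilbert and Nocedal [4]. Dai et al. [5] showed that descent of the directions is enough for such results, so the restriction $\sigma<1/2$ can already be removed by known methods. In the setting of vector optimization, Lucambio Pérez and Prudente [6] treated parameters bounded by $\theta\beta_k^{FR}$ with $\theta<1$. Recently they reached $\theta=1$, without a bounded level set [7]. All of these proofs assume a Lipschitz gradient, estimate $\|d_k\|^2$, and rely on the Zoutendijk condition [8],

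$$\sum_{k\ge1}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty .$$

We show that a more direct argument works for the method of [1]. If the gradients stay away from zero, the triangle inequality and sufficient descent keep the slope $-g_k^Td_k/\|d_k\|$ away from zero as well. The first Wolfe condition then makes the iterates converge, while the second keeps consecutive gradients a fixed distance apart. This is impossible for a continuous gradient.

The ingredients have precedents. The descent estimate is the usual one for Fletcher's conjugate descent method [9], and it is contained in an intermediate line of the proof of [1, Theorem 1]. The idea that a margin $\theta<1$ lets one bound $d_k$ without information on $g_k^Td_{k-1}$ appears in [6], which is the closest earlier work we know. The closing argument is of a classical kind: compare Wolfe [10], the finite-length argument of Absil, Mahony and Andrews [11], and the treatment of non-Lipschitz gradients under an angle condition by Li, Ni and Zhang [12]. Our contribution is the uniform bound of Lemma 1 for this method and the short proof that results from it.

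Section 2 recalls the algorithm and proves its descent property. Section 3 proves global convergence and the iteration bound. Section 4 compares the proof with the earlier ones.

## 2. Algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm and

$$s_k=-g_k^Td_k .$$

In this notation the method of [1] reads as follows.

**Algorithm 1:**

Step 1. Choose $x_1\in R^n$, $\varepsilon\ge0$, $0<\delta<\sigma<1$ and $0\le\lambda<\mu$. Put $k=1$.

Step 2. Stop if $\|g_k\|\le\varepsilon$.

Step 3. Form $d_k$ by (3), using for $k\ge2$ the parameter

$$\beta_k=\frac{(\mu-\lambda)\|g_k\|^2}{(1+\mu)\|g_{k-1}\|^2+\mu s_{k-1}}. \tag{4}$$

Step 4. Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the strong Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_ks_k, \tag{5}$$

$$|g_{k+1}^Td_k|\le\sigma s_k. \tag{6}$$

Step 5. Increase $k$ by one and return to Step 2.

By Step 2, we have $g_k\ne0$ whenever $d_k$ is formed.

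**Theorem 1** Every direction formed by Algorithm 1 satisfies

$$s_k\ge(1-\sigma)\|g_k\|^2>0. \tag{7}$$

**Proof** For $k=1$ we have $s_1=\|g_1\|^2$. Suppose that (7) holds for $k-1$. Then both terms in the denominator of (4) are positive, so $\beta_k>0$. Dropping the *first* term gives $\beta_ks_{k-1}\le\|g_k\|^2$. Hence, by (3) and (6),

$$s_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}\ge\|g_k\|^2-\sigma\beta_ks_{k-1}\ge(1-\sigma)\|g_k\|^2.\qquad\square$$

In particular, $d_k$ is a nonzero descent direction. Along such a direction, a step satisfying (5) and (6) exists whenever $f$ is continuously differentiable and bounded below [13, Lemma 3.1]. This standard fact serves only to show that Step 4 can be carried out.

## 3. Global Convergence

We need only the following hypothesis.

**Assumption A** The function $f:R^n\to R$ is continuously differentiable and bounded below.

The hypotheses of [1] imply Assumption A. There the level set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded, hence compact, so $f$ attains its minimum. Theorem 2 below therefore contains [1, Theorem 2].

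**Lemma 1** If Algorithm 1 forms $d_k$, and $\|g_j\|\ge\gamma>0$ for all $j\le k$, then

$$\gamma\|d_k\|\le(1+\mu)\|g_k\|^2. \tag{8}$$

**Proof** For $k=1$ we have $\gamma\|d_1\|\le\|g_1\|^2$. For $k\ge2$, dropping the *second* term in the denominator of (4) gives $\beta_k(1+\mu)\|g_{k-1}\|^2\le\mu\|g_k\|^2$. By the triangle inequality and induction,

$$\gamma\|d_k\|\le\gamma\|g_k\|+\beta_k\gamma\|d_{k-1}\|\le\|g_k\|^2+\beta_k(1+\mu)\|g_{k-1}\|^2\le(1+\mu)\|g_k\|^2.\qquad\square$$

**Theorem 2** Let Assumption A hold, and let $0<\delta<\sigma<1$ and $0\le\lambda<\mu$. Then either Algorithm 1 stops at a point with $\|g_k\|\le\varepsilon$, or

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

**Proof** Suppose that neither holds. Since no $g_k$ vanishes, there is a $\gamma>0$ such that $\|g_k\|\ge\gamma$ for all $k$. By (7) and (8),

$$s_k\ge c\|d_k\|,\qquad\text{where } c=\frac{(1-\sigma)\gamma}{1+\mu}>0 .$$

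Condition (5) now gives

$$f(x_k)-f(x_{k+1})\ge\delta c\,\|x_{k+1}-x_k\|, \tag{9}$$

while the Cauchy-Schwarz inequality and condition (6) give

$$\|g_{k+1}-g_k\|\ge\frac{(g_{k+1}-g_k)^Td_k}{\|d_k\|}\ge\frac{(1-\sigma)s_k}{\|d_k\|}\ge(1-\sigma)c. \tag{10}$$

Since $f$ is bounded below, summing (9) shows that $\sum_k\|x_{k+1}-x_k\|<\infty$. Thus $\{x_k\}$ converges, and by continuity so does $\{g_k\}$. This contradicts (10). $\square$

This completes the proof of the main theorem. Lipschitz continuity, which has not been used, turns the same two inequalities into an iteration bound.

**Corollary 1** In addition to the hypotheses of Theorem 2, suppose that $\varepsilon>0$ and that, for some $L>0$, $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$. Then Algorithm 1 stops after at most

$$\frac{L(1+\mu)^2\,\bigl(f(x_1)-\inf f\bigr)}{\delta(1-\sigma)^3\,\varepsilon^2}$$

steps of the form (2).

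**Proof** If the $k$-th step is taken, then $\|g_j\|>\varepsilon$ for all $j\le k$. Lemma 1 therefore applies, and (9) and (10) hold for this $k$ with $\gamma=\varepsilon$. The iterates lie in $\Omega$ by (5), so (10) gives $\|x_{k+1}-x_k\|\ge(1-\sigma)c/L$. By (9),

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma)c^2}{L}=\frac{\delta(1-\sigma)^3\varepsilon^2}{L(1+\mu)^2}.$$

These decreases add up to at most $f(x_1)-\inf f$. $\square$

## 4. Comparison with Earlier Proofs

The algorithm is unchanged, so we refer to [1] for numerical experiments. Table 1 sets the argument above beside the classical one.

**Table 1. Steps of the Two Proofs**

| Step | Classical proof [1, 2, 4] | Present proof |
|---|---|---|
| Descent | Two-sided induction on $s_k/\lVert g_k\rVert^2$ with geometric sums, for $\sigma<1/2$ | One-sided bound (7), for $\sigma<1$ |
| Size of $d_k$ | Expand $\lVert d_k\rVert^2$, estimate the cross term, and solve a recurrence to obtain linear growth | Triangle inequality, giving (8) |
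| Line search | Zoutendijk's theorem, which uses a Lipschitz gradient | (9) and (10), read off from (5) and (6) |
| Contradiction | Divergence of the harmonic series | Continuity of $g$ |

One could shorten the classical proof by combining Theorem 1 with the results of [5], [6] or [7]. That removes the two-sided induction, but an estimate of $\|d_k\|^2$ and Zoutendijk's theorem remain inside the cited results. The present proof removes these too, and it quotes no convergence result.

The earlier arguments cover more choices of $\beta_k$. Lemma 1 depends on the margin $\beta_k\le\frac{\mu}{1+\mu}\beta_k^{FR}$, so our proof does not apply to the Fletcher-Reeves method itself. For the method of [1], this margin holds for every admissible $\lambda$ and $\mu$.

## References

[1] Li C, Fang L, Cao X. Global convergence of a kind of conjugate gradient method. *TELKOMNIKA.* 2013; 11(1):544-549.

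[2] Al-Baali M. Descent property and global convergence of the Fletcher-Reeves method with inexact line search. *IMA Journal of Numerical Analysis.* 1985; 5(1):121-124.

[3] Touati-Ahmed D, Storey C. Efficient hybrid conjugate gradient techniques. *Journal of Optimization Theory and Applications.* 1990; 64(2):379-397.

[4] Gilbert J C, Nocedal J. Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization.* 1992; 2(1):21-42.

[5] Dai Y H, Han J, Liu G, Sun D, Yin H, Yuan Y. Convergence properties of nonlinear conjugate gradient methods. *SIAM Journal on Optimization.* 1999; 10(2):345-358.

[6] Lucambio Pérez L R, Prudente L F. Nonlinear conjugate gradient methods for vector optimization. *SIAM Journal on Optimization.* 2018; 28(3):2690-2720.

[7] Lucambio Pérez L R, Prudente L F. On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617. 2026.

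[8] Zoutendijk G. Nonlinear programming, computational methods. In: Abadie J, editor. *Integer and Nonlinear Programming.* Amsterdam: North-Holland. 1970: 37-86.

[9] Fletcher R. *Practical Methods of Optimization.* 2nd ed. Chichester: Wiley. 1987.

[10] Wolfe P. Convergence conditions for ascent methods. *SIAM Review.* 1969; 11(2):226-235.

[11] Absil P A, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization.* 2005; 16(2):531-547.

[12] Li B, Ni T, Zhang Z. A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930. 2022.

[13] Nocedal J, Wright S J. *Numerical Optimization.* 2nd ed. New York: Springer. 2006.
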